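\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\mL}{\mathcal L}
\newcommand{\mA}{\mathcal A}
\newcommand{\mB}{\mathcal B}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{How much can short cycles improve a reversible sampler?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A finite reversible Markov chain can be made irreversible, without changing its invariant measure, by adding circulation along cycles of its graph. This never worsens the spectral gap, the asymptotic variance or the large deviations rate function. We ask how much it can improve them when the cycles have length at most $\ell$ and together use no more than the reversible flow on each edge. Triangles improve the variance by a factor of at most $4/3$ and the rate function by a factor of at most $2$, and both values are attained. The spectral gap behaves differently: on $N$ states, triangles can improve it by a factor of order $(\log N/\log\log N)^{1/3}$. Our main theorem is that the improvement of the gap never exceeds a power of $\log N$, with an exponent depending only on $\ell$. For cycles of unrestricted length it is known to reach a power of $N$. We also show that, for fixed $\ell$, the largest improvement of the $L^2$ decay rate available with prefactor $M$ has exact order $(2+\log M)^{1-2/\ell}$.
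\end{abstract}

\maketitle

\textbf{Keywords:} Markov chains, Monte Carlo sampling, Irreversibility, Cycle decomposition, Spectral gap, Large deviations

\section{Introduction}

Suppose that a distribution $\pi$ on a set of $N$ states is sampled with a reversible continuous-time Markov chain with generator $\mL_0$. Adding an antisymmetric operator $\mA$ that preserves $\pi$ and keeps the rates nonnegative gives a second sampler, $\mL=\mL_0+\mA$. Rey-Bellet and Spiliopoulos \cite{RS} showed that $\mL$ is at least as good as $\mL_0$ by three criteria. The spectral gaps, asymptotic variances and Donsker--Varadhan rate functions satisfy
\[
\lambda\ge\lambda_0,\qquad \sigma^2\le\sigma_0^2,\qquad I\ge I_0 .
\]
They also built such perturbations for the Glauber and Metropolis dynamics from cycles of length three. Short cycles are convenient because they can be found locally and require only a few ratios of values of $\pi$. We ask how much can be gained, by each criterion, from cycles of length at most $\ell$. Throughout, the cycles through an edge together use no more than the reversible flow on that edge, as in the construction of \cite{RS}.

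The benefits of irreversibility are well documented; see \cite{Bi,CH,SGS} for chains and \cite{HHS,LNP} for diffusions. Less is known about their limits. Kaiser, Jack and Zimmer \cite{KJZ} bound $\lambda$ by the largest eigenvalue of $-\mL_0$. They also bound $I-I_0$, by a quantity that does not vanish at $\pi$ and so does not control $I/I_0$. Shifts of eigenvalues are bounded in terms of entropy production in \cite{KOI}. Chains made of short cycles satisfy a sector condition \cite{KLO,Ma}. This controls the variance and the singular value gap of \cite{Ch}, but it leaves the eigenvalues much freedom. The work closest to our main theorem is that of Mehta and Schulman \cite{MS}. They observe that a polylogarithmic comparison between spectral gap and conductance would be enough for Monte Carlo applications, where $\log N$ is the size of the problem. They then show that no such comparison holds in general: their examples have $\lambda/\lambda_0\ge\sqrt N/2$.

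We obtain three results. First, cycles of length at most $\ell$ give $I\le I_0/(1-\cos(\pi/\ell))$, and this constant is attained. It is strictly larger than the best constant $1/\sin^2(\pi/\ell)$ for the variance, which follows from the sector condition and is essentially known.

Second, no constant works for the spectral gap, even for triangles, but a power of $\log N$ does. For $N\ge16$, the largest improvement on at most $N$ states satisfies
\[
\frac1{C_\ell}\Big(\frac{\log N}{\log\log N}\Big)^{1-2/\ell}\le\ \sup\frac{\lambda}{\lambda_0}\ \le(4\log N)^{36\ell^7}.
\]
The two exponents do not match. The upper bound needs no assumption on $\pi$, the degrees or the sizes of the rates, and it allows one-way edges. It gives, for short cycles, the comparison that fails in \cite{MS}. It cannot be deduced from the sector condition, which permits a power of $N$. We derive it from a dimension-free lower bound on the trace of $e^{t\mL}$, whose proof uses the first result.

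Third, we find the price of a large gap. Among the bounds $Me^{-\gamma t}$ for convergence in $L^2(\pi)$, the largest possible ratio $\gamma/\lambda_0$ has order $(2+\log M)^{1-2/\ell}$ for fixed $\ell$. Thus triangles can multiply the rate by a large number $G$, but only with a prefactor exponential in $G^3$.

Section \ref{S:def} defines the perturbations and gives examples. Section \ref{S:gen} states the bounds for the three criteria and proves those for the variance and the rate function. Section \ref{S:trace} proves the trace inequality and the upper bound on the gap. Section \ref{S:pre} treats the prefactor and constructs the chains with a large gap.

\section{Perturbations by short cycles}\label{S:def}

Let $\mL_0$ be an irreducible generator on a set $K$ of $N\ge2$ states, reversible with respect to $\pi$. We write $\langle\cdot,\cdot\rangle$ for the scalar product of $L^2(\pi)$, $H^0$ for the space of complex functions of mean zero, and $\|\cdot\|_0$ for the operator norm on $H^0$. Fix an integer $\ell\ge3$ and, with $\pi$ now denoting the number, put
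\[
\alpha=1-\frac2\ell,\qquad \theta=\frac{\alpha\pi}2=\frac\pi2-\frac\pi\ell,\qquad \kappa=\frac1{1-\cos(\pi/\ell)} .
\]
Constants $C_\ell$ depend only on $\ell$.

A \emph{cycle} of length $|c|=n\ge2$ is a sequence $c=(x_1,\dots,x_n)$ of distinct states, indexed modulo $n$. Let $\chi_c(x,y)$ be $1$ if $(x,y)=(x_i,x_{i+1})$ for some $i$, and $0$ otherwise. Let $\Gamma_c=\chi_c-\chi_c^T$. When $c$ is clear from the context, we write $u_i=u(x_i)$ for a function $u$ on $K$.

\begin{definition}
We call $\mL=\mL_0+\mA$ an \emph{$\ell$-cycle perturbation} of $\mL_0$ if there are $\epsilon_c\ge0$ such that
\begin{equation}\label{load}
\mA(x,y)=\frac1{\pi(x)}\sum_{3\le|c|\le\ell}\epsilon_c\Gamma_c(x,y),
\qquad
\sum_{3\le|c|\le\ell}\epsilon_c|\Gamma_c(x,y)|\le\pi(x)\mL_0(x,y)\quad(x\ne y).
\end{equation}
\end{definition}

The second condition says that the rates stay nonnegative however the cycles are oriented. Without it, a long cycle could be written as a sum of triangles that cancel on their inner edges.

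Set $w_c=2\epsilon_c$ for $|c|\ge3$, and assign the unused flow on each edge to a cycle of length two. Then
\begin{equation}\label{rep}
\pi(x)\mL(x,y)=\sum_{2\le|c|\le\ell}w_c\chi_c(x,y)\quad(x\neq y),\qquad w_c\ge0 .
\end{equation}
In particular $\mL$ is irreducible. Conversely, an irreducible generator of the form \eqref{rep} is an $\ell$-cycle perturbation of $\mL_0=(\mL+\mL^*)/2$. These are the centered chains of \cite{Ma}.

By \eqref{rep} we have $\langle-\mL u,u\rangle=\sum_cw_c\sum_i(u_i-u_{i+1})\overline{u_i}$. Fourier expansion on each cycle makes this a nonnegative combination of numbers $1-e^{2\pi\ii k/n}$ with $n\le\ell$. Hence
\begin{equation}\label{sector}
|\operatorname{Im}\langle-\mL u,u\rangle|\le\tan\theta\,\operatorname{Re}\langle-\mL u,u\rangle .
\end{equation}
This is the sector condition of \cite{KLO,Ma}, with the polygon constant that also appears in \cite{OIK}.

\begin{example}
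{\bf (Metropolis dynamics).} Let $\pi(x)\mL_0(x,y)=\min\{\pi(x),\pi(y)\}$ on the edges of a connected graph. For each triangle $c$ take $\epsilon_c=a_c\min_{x\in c}\pi(x)$, where the $a_c\ge0$ sum to at most $1$ over the triangles through each edge. Then \eqref{load} holds with $\ell=3$. This includes the Metropolis construction of \cite[Example 4]{RS}, and the Glauber construction there satisfies \eqref{load} in the same way.
\end{example}

\begin{example}\label{Ex:rot}
{\bf (Rotation).} On $\mathbb Z/\ell\mathbb Z$, the generator $\mL u(x)=u(x+1)-u(x)$ is an $\ell$-cycle perturbation of the simple random walk.
\end{example}

\begin{example}\label{Ex:cyc}
{\bf (Cyclically invariant sequences).} Let $X^1,\dots,X^\ell$ be random states whose joint law is invariant under cyclic shifts and has marginal $\pi>0$. Let $P(x,y)=\mathbb P(X^2=y\mid X^1=x)$ and $\mL=P-\1$. For $x\ne y$,
\[
\pi(x)\mL(x,y)=\ell^{-1}\,\E\,\#\{j\in\mathbb Z/\ell\mathbb Z:(X^j,X^{j+1})=(x,y)\}.
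\]
A closed walk of $\ell$ steps splits into loops and cycles of length at most $\ell$, so \eqref{rep} holds.
\end{example}

\section{General bounds on the improvement of convergence}\label{S:gen}

Unless stated otherwise, $\mL$ is an $\ell$-cycle perturbation of $\mL_0$ and $T_t=e^{t\mL}$. The inequalities $\lambda\ge\lambda_0$, $\sigma^2\le\sigma_0^2$ and $I\ge I_0$ below are from \cite{RS}.

\subsection{Spectral gap}
We take the gap to be positive,
\[
\lambda=\min\{\operatorname{Re}z:\ z\neq0\text{ is an eigenvalue of }-\mL\},
\]
and write $\lambda_0$ for the gap of $\mL_0$. The following theorems are proved in Sections \ref{S:trace} and \ref{S:pre}.

\begin{theorem}\label{T:gap}{\bf [Spectral gap].}
\begin{enumerate}
\item[(i)] Every $\ell$-cycle perturbation on $N$ states satisfies $\lambda_0\le\lambda\le(4\log N)^{36\ell^7}\lambda_0$.
\item[(ii)] For every $N\ge16$ there are a reversible chain on at most $N$ states, with $\pi$ uniform, and an $\ell$-cycle perturbation of it such that $\lambda\ge C_\ell^{-1}(\log N/\log\log N)^{\alpha}\lambda_0$.
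\end{enumerate}
\end{theorem}

\begin{theorem}\label{T:pre}{\bf [Prefactor].} Let $M\ge1$.
\begin{enumerate}
\item[(i)] If an $\ell$-cycle perturbation satisfies $\|T_t\|_0\le Me^{-\gamma t}$ for all $t\ge0$, with $\gamma>0$, then
\[
\gamma\le\frac{8}{\sin\theta\cos^2\theta}\,(2+\log M)^\alpha\lambda_0 .
\]
\item[(ii)] There are a reversible chain and an $\ell$-cycle perturbation of it for which this hypothesis holds with $\gamma\ge C_\ell^{-1}(2+\log M)^\alpha\lambda_0$.
\end{enumerate}
\end{theorem}

Testing the Poincar\'e inequality for $\mL_0$ on an indicator function turns Theorem \ref{T:gap}(i) into a bound on the conductance. Whenever $0<\pi(S)\le1/2$,
\[
\frac1{\pi(S)}\sum_{x\in S,\,y\notin S}\pi(x)\mL(x,y)\ge\frac{\lambda_0}2\ge\frac{\lambda}{2(4\log N)^{36\ell^7}} .
\]

\begin{example}
{\bf (The sector condition is not enough).} For arbitrarily large $N$, \cite{MS} gives a doubly stochastic matrix $P$ whose nontrivial eigenvalues all vanish, and a set $S$ with $|S|\le N/2$ and $\sum_{x\in S,y\notin S}P(x,y)\le|S|/\sqrt N$. Write
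\begin{equation}\label{bk}
(1-z)^\alpha=\sum_{k\ge0}b_kz^k,
\end{equation}
so that $b_k<0$ and $b_k=O(k^{-1-\alpha})$ for $k\ge1$. The generator $\mL=-(\1-P)^\alpha=\sum_{k\ge1}|b_k|(P^k-\1)$ has $\lambda=1$. It satisfies \eqref{sector}, as one sees from a unitary dilation of $P$. The indicator of $S$ shows that its symmetric part has gap
\[
\lambda_0\le2\sum_{k\ge1}|b_k|\min\{1,k/\sqrt N\}=O(N^{-\alpha/2}).
\]
\end{example}

\subsection{Asymptotic variance}
For real $f\in H^0$ the asymptotic variance is $\sigma^2(f)=2\langle f,(-\mL)^{-1}f\rangle$. We record the standard consequence of \eqref{sector}.

\begin{lemma}\label{L:var}{\bf [Asymptotic variance].}
We have $\sin^2(\pi/\ell)\,\sigma_0^2(f)\le\sigma^2(f)\le\sigma_0^2(f)$, and the constant on the left is optimal. Moreover $\|\mL^{-1}\|_0\ge\cos^2\theta/\lambda_0$.
\end{lemma}

\begin{proof}
The operator $\mB=(-\mL_0)^{-1/2}\mA(-\mL_0)^{-1/2}$ on $H^0$ is anti-selfadjoint, so $\|\mB\|_0\le\tan\theta$ by \eqref{sector}. With $g=(-\mL_0)^{-1/2}f$ we have, as in \cite{RS},
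\[
\sigma^2(f)=2\langle g,(\1+\mB^*\mB)^{-1}g\rangle\ge2\cos^2\theta\,\langle g,g\rangle=\sin^2(\pi/\ell)\,\sigma_0^2(f).
\]
Equality holds in Example \ref{Ex:rot} for $f(x)=\cos(2\pi x/\ell)$. For the last claim take $f$ with $-\mL_0f=\lambda_0f$.
\end{proof}

\subsection{Large deviations}
For a probability measure $\mu=f\pi$, the rate functions of the empirical measure are
\[
I(\mu)=\sup_{v>0}\Big(-\int\frac{\mL v}{v}\,d\mu\Big),\qquad
I_0(\mu)=\langle\sqrt f,-\mL_0\sqrt f\rangle=\sum_cw_c\sum_i\big(f_i-\sqrt{f_if_{i+1}}\big).
\]
Let $G_c(f)=(\prod_if_i)^{1/|c|}$ be the geometric mean of $f$ on $c$, and define
\[
J_c(f)=\sum_i\big(f_i-G_c(f)\big),\qquad J(\mu)=\sum_cw_cJ_c(f).
\]

\begin{theorem}\label{T:ld}{\bf [Large deviations].}
For every $\ell$-cycle perturbation and every $\mu$,
\[
I_0(\mu)\le I(\mu)\le J(\mu)\le\kappa I_0(\mu).
\]
In Example \ref{Ex:rot} there is a $\mu\neq\pi$ with $I(\mu)=\kappa I_0(\mu)$.
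\end{theorem}

By the contraction principle, the rate function of any observable also improves by a factor of at most $\kappa$.

\begin{proof}
The arithmetic-geometric mean inequality gives $\sum_if_iv_{i+1}/v_i\ge|c|G_c(f)$ on each cycle. Hence $I\le J$.

To prove $J\le\kappa I_0$ it suffices to show that, for $u_1,\dots,u_n>0$ and $G=(\prod_iu_i)^{2/n}$,
\begin{equation}\label{cyc}
\big(1-\cos(\pi/n)\big)\Big(\sum_iu_i^2-nG\Big)\le\sum_iu_i^2-\sum_iu_iu_{i+1}.
\end{equation}
For $n=2$ this is an identity. For $n\ge3$ we use Lenhard's inequality \cite{Le}: if $\varphi_i>0$ and $\sum_i\varphi_i=\pi$, then
\[
\sum_iu_iu_{i+1}\cos\varphi_i\le\cos(\pi/n)\sum_iu_i^2 .
\]
For $0<a\le2\min_iu_iu_{i+1}$ define $\varphi_i\in(0,\pi]$ by $u_iu_{i+1}(1-\cos\varphi_i)=a$. By continuity, some $a$ gives $\sum_i\varphi_i=\pi$. Since $\log(1-\cos\varphi)$ is concave,
\[
a=G\prod_i(1-\cos\varphi_i)^{1/n}\le G\big(1-\cos(\pi/n)\big).
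\]
Lenhard's inequality reads $\sum_iu_iu_{i+1}\le\cos(\pi/n)\sum_iu_i^2+na$, and \eqref{cyc} follows.

In Example \ref{Ex:rot} take $\mu(x)$ proportional to $\sin^2(\pi x/\ell)$ for $x=1,\dots,\ell$. Then $I_0(\mu)=1-\cos(\pi/\ell)$. Since $\mu(\ell)=0$, the functions $v(x)=\varepsilon^x$ with $\varepsilon\downarrow0$ give $I(\mu)=1$.
\end{proof}

\section{Large deviations analysis of return probabilities}\label{S:trace}

The traces $Z(t)=\tr e^{t\mL}$ and $Z_0(t)=\tr e^{t\mL_0}$ are sums of return probabilities, and they depend only on the eigenvalues. A large gap forces $Z(t)$ to approach $1$ early. The next theorem shows that $Z_0$ must then decay quickly.

\begin{theorem}\label{T:trace}{\bf [Trace inequality].}
For every $\ell$-cycle perturbation and every $t>0$,
\[
Z(t)\ge Z_0(t)\Big(\frac{Z_0(t)}{Z_0(t/2)}\Big)^{36\ell^7}.
\]
\end{theorem}

Nash's lower bound for heat kernels \cite{Na} uses a weight that satisfies a Poincar\'e inequality. Here there is no geometry to supply such weights, so we obtain them from a variational problem. We then use the cycles to steer the chain towards each weight, measuring the cost as in the large deviations of empirical flows \cite{BFG}. These two steps are Propositions \ref{P:dec} and \ref{P:steer}. We state both before giving the proofs.

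Fix $t>0$ and put
\[
\tau=t/4,\qquad\Lambda=\log Z_0,\qquad\delta=\Lambda(t/2)-\Lambda(t)\ge0 .
\]
We write $h$ for Shannon entropy and $R(\cdot|\cdot)$ for relative entropy. For $g>0$ let $\bar g_c$ be the arithmetic mean of $g$ on $c$. For $\mu=f\pi$ set
\begin{equation}\label{dc}
d_c(g)=\sum_i(g_i-\bar g_c)\log g_i=\frac1{|c|}\sum_{i<j}(g_i-g_j)\log\frac{g_i}{g_j},
\qquad D_\mu(g)=\sum_cw_cG_c(f)\,d_c(g).
\end{equation}

\begin{proposition}\label{P:dec}
There is a random probability measure $\mu$ on $K$, taking finitely many values, such that with $m=\E\mu$,
\begin{equation}\label{value}
\E\big[R(\mu|m)-tJ(\mu)\big]\ge\Lambda(t)-2\kappa\delta .
\end{equation}
Moreover, every value of $\mu$ is strictly positive and satisfies
\begin{equation}\label{lsi}
R(g\mu|\mu)\le t\,D_\mu(g)\qquad\text{for all }g>0\text{ with }\textstyle\int g\,d\mu=1 .
\end{equation}
\end{proposition}

For strictly positive $\mu=f\pi$, define a generator $\mL^\mu$ by
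\[
\mu(x)\mL^\mu(x,y)=\sum_cw_cG_c(f)\chi_c(x,y)\qquad(x\ne y).
\]
It is irreducible and has invariant measure $\mu$. Let $T^\mu_s$ be its semigroup, and let
\[
\iota(\mu)=\sum_x\mu(x)R\big(T^\mu_\tau(x,\cdot)\,\big|\,\mu\big).
\]

\begin{proposition}\label{P:steer}
If $\mu$ is strictly positive and satisfies \eqref{lsi}, then
\begin{align}
\sum_x\mu(x)R\big(T^\mu_\tau(x,\cdot)\,\big|\,T_\tau(x,\cdot)\big)&\le\tau J(\mu),\label{hold}\\
\sum_x\mu(x)R\big(\mu\,\big|\,T_{2\tau}(x,\cdot)\big)&\le32\ell^5\big(\iota(\mu)+2\tau J(\mu)\big).\label{steer}
\end{align}
\end{proposition}

\begin{proof}[Proof of Proposition \ref{P:dec}]
The left side of \eqref{value} equals $h(\E\mu)-\E[h(\mu)+tJ(\mu)]$. This is a continuous function of the point $(\E\mu,\E[h(\mu)+tJ(\mu)])$. That point ranges over the convex hull of the graph of $h+tJ$, which is compact. We may therefore choose a finitely valued $\mu$ that maximizes the left side of \eqref{value}. Each property follows by comparison with a competitor.

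\emph{The bound \eqref{value}.} The matrix $q_s(x,y)=\sqrt{\pi(x)/\pi(y)}\,e^{s\mL_0}(x,y)$ is symmetric, has positive entries, and has Euclidean operator norm $1$. Let $(V,X)$ have law $q_{t/2}(v,x)^2/Z_0(t)$. Both marginals equal $m'(x)=a(x)^2/Z_0(t)$, where $a(x)=q_t(x,x)^{1/2}$. Let $\mu'$ be the law of $X$ given $V$. By Jensen's inequality and $|a|^2=Z_0(t)$,
\[
\E R(\mu'|m')=\Lambda(t)-2\,\E\log\frac{a(V)a(X)}{q_{t/2}(V,X)}
\ge\Lambda(t)-2\log\frac{a^Tq_{t/2}\,a}{Z_0(t)}\ge\Lambda(t).
\]
Also $\E I_0(\mu')=\tr(-\mL_0e^{t\mL_0})/Z_0(t)=-\Lambda'(t)\le2\delta/t$, because $\Lambda$ is convex. Theorem \ref{T:ld} gives $t\,\E J(\mu')\le2\kappa\delta$. So \eqref{value} holds for $\mu'$, and hence for the maximizer.

\emph{Positivity.} Suppose that a value $\mu=f\pi$ vanishes somewhere. By irreducibility, some cycle $c$ with $w_c>0$ meets both $\{f=0\}$ and $\{f>0\}$. Replace this value by $(1-\varepsilon)\mu+\varepsilon\pi$. Then $G_c$ grows from $0$ to at least a positive constant times $\varepsilon^{1-1/\ell}$. The other geometric means decrease by at most $O(\varepsilon)$, the linear part of $J$ changes by $O(\varepsilon)$, and the entropies change by $O(\varepsilon\log(1/\varepsilon))$. For small $\varepsilon$ this contradicts maximality.

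\emph{The inequality \eqref{lsi}.} Split a value $\mu=f\pi$ into the two values $g\mu$ and $(1-\varepsilon g)\mu/(1-\varepsilon)$, with conditional probabilities $\varepsilon$ and $1-\varepsilon$. This leaves $m$ unchanged. The conditional mean of $h$ decreases by at least $\varepsilon R(g\mu|\mu)$. Since $G_c$ is multiplicative, the conditional mean of $J$ increases by
\[
\sum_cw_c|c|G_c(f)\big[1-\varepsilon G_c(g)-G_c(1-\varepsilon g)\big]
=\varepsilon\sum_cw_cG_c(f)\,|c|\big(\bar g_c-G_c(g)\big)+O(\varepsilon^2).
\]
Letting $\varepsilon\downarrow0$, maximality shows that $R(g\mu|\mu)$ is at most $t$ times the last sum. Finally,
\[
d_c(g)=\sum_ig_i\log\frac{g_i}{\bar g_c}+|c|\,\bar g_c\log\frac{\bar g_c}{G_c(g)}\ge|c|\big(\bar g_c-G_c(g)\big),
\]
since the first sum is nonnegative and $\log y\ge1-1/y$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P:steer}]
For $a,b>0$ let
\begin{equation}\label{leg}
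\Psi(a,b)=a\log(a/b)-a+b=\sup_{\beta\in\R}\big[a\beta-b(e^\beta-1)\big]\ge0 .
\end{equation}
Abbreviate $G_c=G_c(f)$ and $J_c=J_c(f)$. Note that $\sum_i\Psi(G_c,f_i)=J_c$.

Fix $x\in K$. Let $\nu_s=g_s\mu$ be a path of positive probability measures that evolves by moving mass along the edge $(x_i,x_{i+1})$ of each cycle $c$ at rate $w_cG_ck_i$. Here $k_i>0$ may depend on $c$ and $s$. With $\psi=\log(\nu_s/T_s(x,\cdot))$, equations \eqref{rep} and \eqref{leg} give
\begin{align}
\frac d{ds}R\big(\nu_s\,|\,T_s(x,\cdot)\big)
&=\sum_cw_c\sum_i\Big[G_ck_i(\psi_{i+1}-\psi_i)-f_ig_i\big(e^{\psi_{i+1}-\psi_i}-1\big)\Big]\notag\\
&\le\sum_cw_c\sum_i\Psi(G_ck_i,f_ig_i).\label{cost}
\end{align}
We construct a path from the point mass at $x$ to $\mu$.

\emph{Step 1: times $0<s\le\tau$.} Take $\nu_s=T^\mu_s(x,\cdot)$, which corresponds to $k_i=g_i$. The summand in \eqref{cost} is then $g_i\Psi(G_c,f_i)$. Since $\mu$ is invariant, the average of $g_s$ over $x\sim\mu$ is the constant $1$. The right side of \eqref{cost} therefore has average $J(\mu)$. The relative entropy tends to $0$ as $s\downarrow0$, because for $y\neq x$ we have $T^\mu_s(x,y)=O(s)$ while $T_s(x,y)$ is at least a constant times $s^N$. Integrating proves \eqref{hold}.

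\emph{Step 2: the path for $\tau\le s<2\tau$.} Starting from $g_\tau$, solve in an auxiliary time $r\ge0$ the equation
\[
\mu(y)\,\partial_rg(y)=\sum_{c\ni y}w_cG_c\,\big(\bar g_c-g(y)\big).
\]
This linear equation preserves positivity, total mass and constants. So the average of $g$ over $x\sim\mu$ remains $1$. The entropy $\rho(r)=R(g\mu|\mu)$ satisfies $\rho'=-D_\mu(g)$, and \eqref{lsi} gives $\rho(r)\le e^{-r/t}\rho(0)$.

We run the whole solution in time $\tau$ by setting
\[
r(s)=2t\log\frac{\tau}{2\tau-s},\qquad a=r'(s)=8e^{r/(2t)} .
\]
Then $\nu_s\to\mu$ as $s\uparrow2\tau$. An integration by parts gives
\begin{equation}\label{speed}
\int_\tau^{2\tau}a^2D_\mu(g_s)\,ds=-8\int_0^\infty e^{r/(2t)}\rho'(r)\,dr\le16\rho(0).
\end{equation}
The average of $\rho(0)$ over $x\sim\mu$ is $\iota(\mu)$.

\emph{Step 3: realizing this path by forward jumps.} Fix a cycle $c$. Let $g^+$ and $g^-$ be the maximum and minimum of $g$ on $c$, and let $\Delta=g^+-g^-$. Define $k_i$ by
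\[
k_{i-1}-k_i=a(\bar g_c-g_i),\qquad\min_ik_i=g^+ .
\]
This is possible because the right sides sum to zero. These rates produce the path of Step 2, and $0\le k_i-g_i\le a\ell\Delta$. By Bernoulli's inequality,
\[
\log(k_i/g_i)\le\log(1+a\ell\Delta/g^-)\le a\ell\log(g^+/g^-).
\]
Using the second expression for $d_c$ in \eqref{dc}, we obtain
\begin{equation}\label{kg}
\Psi(k_i,g_i)\le(k_i-g_i)\log(k_i/g_i)\le a^2\ell^2\Delta\log(g^+/g^-)\le a^2\ell^3d_c(g).
\end{equation}

Next we separate $f$ from $g$ through the identity
\[
\Psi(G_ck_i,f_ig_i)=G_c\Psi(k_i,g_i)+g_i\Psi(G_c,f_i)+G_c(k_i-g_i)\log(G_c/f_i).
\]
Let $\beta=\log(\max_jf_j/G_c)\ge0$. Then $\log(G_c/f_i)=\sum_{j\ne i}\log(f_j/G_c)\le\ell\beta$. By \eqref{leg},
\[
(k_i-g_i)\beta\le\Psi(k_i,g_i)+g_i(e^\beta-1-\beta).
\]
Both $G_c(e^\beta-1-\beta)=\Psi(G_c,\max_jf_j)$ and $\Psi(G_c,f_i)$ are at most $J_c$. Since $k_i\ge g_i$, it follows that
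\[
\Psi(G_ck_i,f_ig_i)\le(1+\ell)\big[G_c\Psi(k_i,g_i)+g_iJ_c\big].
\]
Insert \eqref{kg}, sum over $i$ and $c$, and average over $x\sim\mu$. The right side of \eqref{cost} then has average at most
\[
2\ell^5a^2\sum_x\mu(x)D_\mu(g_s)+2\ell^2J(\mu).
\]
By \eqref{hold} and \eqref{speed}, the left side of \eqref{steer} is at most $32\ell^5\iota(\mu)+(1+2\ell^2)\tau J(\mu)$. This proves \eqref{steer}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:trace}]
Let $\mu$ be as in Proposition \ref{P:dec}. For each value of $\mu$, let $Q$ be a transition matrix that preserves it. Given $\mu$, draw $X$ from $\mu$ and then $Y$ from $Q_X=Q(X,\cdot)$. Conditioning reduces entropy, so $h(X,Y)\ge h(m)+\E h(Q_X)$. Moreover,
\begin{align*}
\E\log T_s(X,Y)&=-\E h(Q_X)-\E R\big(Q_X|T_s(X,\cdot)\big),\\
h(m)-\E h(Q_X)&=\E R(\mu|m)+\E R(Q_X|\mu).
\end{align*}
For a positive matrix $U$, Jensen's inequality gives $\log\sum_{x,y}U(x,y)\ge h(X,Y)+\E\log U(X,Y)$. Hence, whenever $\E\log U(X,Y)=2\,\E\log T_s(X,Y)$,
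\begin{equation}\label{gibbs}
\log\sum_{x,y}U(x,y)\ge\E R(\mu|m)+\E R(Q_X|\mu)-2\,\E R\big(Q_X|T_s(X,\cdot)\big).
\end{equation}
We apply this twice.

First take $Q=T^\mu_\tau$, $s=\tau$ and $U(x,y)=T_\tau(x,y)^2\pi(x)/\pi(y)$. This is allowed because $X$ and $Y$ have the same law. Bernstein's inequality \cite{Be} states that $\tr(e^Ae^{A^T})\le\tr e^{A+A^T}$ for every real square matrix $A$. In an orthonormal basis of $L^2(\pi)$ it gives $\sum U=\tr(T_\tau T_\tau^*)\le Z_0(t/2)$. By \eqref{gibbs} and \eqref{hold},
\[
\Lambda(t/2)\ge\E\big[R(\mu|m)+\iota(\mu)-2\tau J(\mu)\big].
\]
Since $t=4\tau$, comparison with \eqref{value} yields
\begin{equation}\label{small}
\E\big[\iota(\mu)+2\tau J(\mu)\big]\le(1+2\kappa)\delta .
\end{equation}

Now take $Q(x,\cdot)=\mu$, $s=2\tau$ and $U(x,y)=T_{2\tau}(x,y)T_{2\tau}(y,x)$. This is allowed because $(X,Y)$ is exchangeable. Here $\sum U=Z(t)$. By \eqref{gibbs}, \eqref{value}, \eqref{steer} and \eqref{small},
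\[
\log Z(t)\ge\Lambda(t)-\big[2\kappa+64\ell^5(1+2\kappa)\big]\delta .
\]
Since $\sin(\pi/2\ell)\ge3/(2\ell)$, we have $2\kappa\le4\ell^2/9$ and $1+2\kappa\le5\ell^2/9$. The bracket is therefore at most $36\ell^7$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:gap}(i)]
Let $p=36\ell^7$ and $t_0=\log(4N)/\lambda$. For $t\ge t_0$ we have $Z(t)\le1+Ne^{-\lambda t}\le e^{1/4}$. Theorem \ref{T:trace} then gives
\[
\Lambda(t)-\tfrac14\le\frac p{p+1}\big(\Lambda(t/2)-\tfrac14\big).
\]
Start from $\Lambda(t_0)\le\log N$ and iterate $k=\lceil(p+1)\log(4\log N)\rceil$ times. This gives $\Lambda(2^kt_0)\le1/2$. As $Z_0(t)\ge1+e^{-\lambda_0t}$, we get $2^kt_0\lambda_0\ge2/5$. Thus
\[
\frac\lambda{\lambda_0}\le5\log(4N)\,(4\log N)^{(p+1)\log2}\le(4\log N)^p.\qedhere
\]
\end{proof}

\section{Large spectral gaps and their prefactors}\label{S:pre}

One family of chains gives the lower bounds in Theorems \ref{T:gap} and \ref{T:pre}.

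\begin{proposition}\label{P:ex}
There is $\varepsilon\in(0,1)$, depending only on $\ell$, with the following property. For every $d\ge2$ there are a reversible chain on $\{1,\dots,d\}^d$, with $\pi$ uniform, and an $\ell$-cycle perturbation of it such that
\[
\|T_t\|_0\le\varepsilon^{-d}e^{-2\varepsilon t}\quad(t\ge0),\qquad\lambda_0\le C_\ell\,d^{-\alpha}.
\]
\end{proposition}

As in the optimal Gaussian diffusions of \cite{HHS,LNP}, we use a linear drift whose eigenvalues all have the same real part. Ours is a fractional difference operator, which is triangular and fits the sector \eqref{sector}. A dilation of Naimark type places it on Gaussian cycles of length $\ell$. Rounding each coordinate then gives a finite chain and keeps the triangular structure.

The matching upper bound uses the Phragm\'en--Lindel\"of argument familiar from completeness theorems for sectorial operators \cite{GK}. The general estimate of \cite[Lemma 1.1]{GGN} would give the exponent $1$ in place of $\alpha$.

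\begin{proof}[Proof of Proposition \ref{P:ex}]
\emph{Step 1: a Gaussian cycle.} Let $B=(b_{j-k})_{1\le j,k\le d}$, with $b_k$ as in \eqref{bk} and $b_k=0$ for $k<0$. This matrix is real and lower triangular. Put $\beta(s)=(1-e^{\ii s})^\alpha$ and $\hat v(s)=\sum_kv_ke^{\ii ks}$. With integrals taken against normalized measure on the circle,
\[
v^*Bv=\int\beta\,|\hat v|^2,\qquad|\beta|\le2,\qquad|\arg\beta|\le\theta .
\]
Write $B=B_1+\ii B_2$ with $B_1,B_2$ Hermitian. Then $B_1$ is real, $B_2$ is purely imaginary, and the matrices
\[
E_0=\1-\tfrac12B_1,\qquad E=\tfrac14(B_1-\cot\theta\,B_2),\qquad\overline E=\tfrac14(B_1+\cot\theta\,B_2)
\]
are positive semidefinite with sum $\1$. Let $\eta=\cos^2\theta$ and $\omega=e^{2\pi\ii/\ell}=1-2\eta+2\ii\eta\tan\theta$. The real matrices $\Sigma_k=E_0+\omega^kE+\omega^{-k}\overline E$ satisfy
\[
\Sigma_0=\1,\qquad\Sigma_1=\1-\eta B,\qquad\Sigma_{k+\ell}=\Sigma_k .
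\]
The block matrix $(\Sigma_{j-k})_{1\le j,k\le\ell}$ is a sum of three tensor products of positive semidefinite matrices. It is therefore the covariance of jointly Gaussian standard vectors $W^1,\dots,W^\ell\in\R^d$, whose joint law is cyclically invariant. With $W=W^1$ and $W'=W^2$,
\begin{equation}\label{ar}
W'=\Sigma_1W+\xi,
\end{equation}
where $\xi$ is independent of $W$ and has covariance $\1-\Sigma_1\Sigma_1^T$.

Cut $\R$ into $d$ intervals of equal Gaussian measure. For $w\in\R^d$, let $[w]\in K=\{1,\dots,d\}^d$ list the intervals containing the coordinates of $w$. Let $\mL=P-\1$ be given by Example \ref{Ex:cyc} with $X^j=[W^j]$. It has the form \eqref{rep} with $\pi$ uniform.

\emph{Step 2: triangular structure.} Let $V_k$ be the space of functions on $K$ that depend only on the first $k$ coordinates. Let $U_k=V_k\ominus V_{k-1}$, so that $H^0=U_1\oplus\dots\oplus U_d$. Since $\Sigma_1$ is lower triangular and the coordinates of $W$ are independent, \eqref{ar} gives $PV_k\subset V_k$. We claim that there is $\rho<1$, depending only on $\ell$, such that
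\begin{equation}\label{block}
\|Pu\|\le\rho\|u\|\qquad(u\in U_k).
\end{equation}

Let $\mathcal F$ be generated by $W$ and $W'_1,\dots,W'_{k-1}$, and let $Y=\E[W'_k|\mathcal F]$. By Gaussian regression, $W'_k-Y$ is independent of $\mathcal F$ and equals $v\cdot\xi$ for some $v\in\R^d$ with $v_k=1$. The entries of $\Sigma_1^Tv$ are among the Fourier coefficients of $(1-\eta\overline\beta)\hat v$. Hence
\[
\operatorname{Var}(v\cdot\xi)\ge\int\big(1-|1-\eta\beta|^2\big)|\hat v|^2
\ge2\eta(\cos\theta-\eta)\int|\beta||\hat v|^2
\ge\frac{2\eta(\cos\theta-\eta)}{\int|\beta|^{-1}}=:1-\rho^2 .
\]
The last inequality is Cauchy--Schwarz together with $\int|\hat v|\ge|v_k|=1$. We have $\rho<1$ because $\eta<\cos\theta$ and because $|\beta|^{-1}$ is integrable for $\alpha<1$.

Thus $Y$ and $W'_k$ have correlation at most $\rho$. The pair $(Y,W'_k)$ is uncorrelated with $(W'_1,\dots,W'_{k-1})$, hence independent of it. For $u\in U_k$, the variable $u([W'])$ is a function of $W'_1,\dots,W'_k$ with mean zero in its last argument. Gebelein's inequality \cite{Ge} states that $\|\E[F(W'_k)|Y]\|_2\le\rho\|F(W'_k)\|_2$ whenever $\E F(W'_k)=0$. Applying it with $W'_1,\dots,W'_{k-1}$ fixed gives $\|\E[u([W'])|\mathcal F]\|_2\le\rho\|u\|$. Since $[W]$ is $\mathcal F$-measurable, \eqref{block} follows.

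Let $\varepsilon=(1-\rho)/4$, and let $D$ act on $U_k$ as multiplication by $\varepsilon^{-k}$. On $H^0$ the operator $P$ is block upper triangular. Its diagonal blocks have norm at most $\rho$, and all its blocks have norm at most $1$. Conjugation by $D$ multiplies the $j$th block superdiagonal by $\varepsilon^j$. So
\[
\|DPD^{-1}\|_0\le\rho+\sum_{j\ge1}\varepsilon^j\le1-2\varepsilon .
\]
This gives $\|T_t\|_0\le\varepsilon^{-d}e^{-2\varepsilon t}$. In particular $\mL$ is irreducible, and so it is an $\ell$-cycle perturbation of its symmetric part $\mL_0$.

\emph{Step 3: a slow function for $\mL_0$.} Let $F(w)=d^{-1/2}\sum_kw_k$, and define $u\in H^0$ by $u([W])=\E\big[F(W)\,\big|\,[W]\big]$. The error $e_d=\E\big(F(W)-u([W])\big)^2$ is the average, over the $d$ intervals, of the variance of a standard Gaussian conditioned on the interval. Each such variance is at most $1$. It is also at most the squared length of the interval, and hence at most its length. The bounded intervals have total length at most $2\sqrt{2\log d}$. Therefore
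\[
e_d\le\big(2+2\sqrt{2\log d}\big)/d .
\]
As $e_d<1$ for every $d\ge2$, the numbers $\|u\|^2=1-e_d$ are bounded away from zero. Next,
\[
\tfrac12\E\big(F(W')-F(W)\big)^2=\frac\eta d\sum_{j,k}B_{jk}=\frac\eta d\sum_{k=0}^{d-1}(d-k)b_k .
\]
The last sum is the coefficient of $z^{d-1}$ in $(1-z)^{\alpha-2}$, which is $O(d^{1-\alpha})$. It follows that
\[
\langle u,-\mL_0u\rangle=\tfrac12\E\big(u([W'])-u([W])\big)^2
\le3e_d+\tfrac32\E\big(F(W')-F(W)\big)^2\le C_\ell\,d^{-\alpha}.
\]
This proves the bound on $\lambda_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:gap}(ii)]
The chain of Proposition \ref{P:ex} has $\lambda\ge2\varepsilon$, so $\lambda/\lambda_0\ge C_\ell^{-1}d^\alpha$. Take the largest $d$ with $d^d\le N$. Then $d\ge2$ and $d+1\ge\log N/\log\log N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:pre}]
(i) Let $y=2+\log M$ and $r=\gamma y^{-\alpha}/2$. Consider
\[
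\Omega=\{z:\ |\arg z|<\theta,\ 0<|z|<\gamma/2\},\qquad
\Phi(z)=\log\big(r\sin\theta\,\|(-\mL+r-z)^{-1}\|_0\big).
\]
The Laplace transform of $T_t$ shows that this inverse exists on $\overline\Omega$ and has norm at most $2M/\gamma$. So $\Phi$ is continuous on $\overline\Omega$, subharmonic in $\Omega$, and at most $\log M$. On the two straight sides of $\Omega$, the point $z-r$ is at distance at least $r\sin\theta$ from the sector $\{|\arg|\le\theta\}$. That sector contains the numerical range of $-\mL$ by \eqref{sector}. Hence $\Phi\le0$ on these sides.

The map $z\mapsto(2z/\gamma)^{1/\alpha}$ sends $\Omega$ onto the right half of the unit disc, and sends $r$ to $1/y$. The harmonic measure of the semicircle at $1/y$ is $\frac4\pi\arctan(1/y)$. Therefore
\[
\Phi(r)\le\frac{4\log M}{\pi y}\le\frac4\pi<\log4 .
\]
Together with Lemma \ref{L:var}, this gives $\cos^2\theta/\lambda_0\le\|\mL^{-1}\|_0\le4/(r\sin\theta)$, which is the claim.

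(ii) If $M\ge\varepsilon^{-2}$, use Proposition \ref{P:ex} with $d=\lfloor\log M/\log(1/\varepsilon)\rfloor$ and $\gamma=2\varepsilon$. Otherwise take $\mA=0$ and $\gamma=\lambda_0$.
\end{proof}

\section{Conclusions}

The three criteria of \cite{RS} agree that short cycles do no harm, but they disagree on how much such cycles can help. Under \eqref{load}, the largest improvement is $1/\sin^2(\pi/\ell)$ for the variance and $1/(1-\cos(\pi/\ell))$ for the rate function. For the spectral gap it is unbounded and lies between two powers of $\log N$. A large improvement $G$ of the exponential rate requires a prefactor exponential in $G^{\ell/(\ell-2)}$, and this exponent is optimal.

We have not determined the correct power of $\log N$ in Theorem \ref{T:gap}. The value $36\ell^7$ was not optimized, and we do not know whether the power can be bounded independently of $\ell$. The chains of Proposition \ref{P:ex} change many coordinates at each jump. It would be interesting to know whether short cycles can also improve the gap of single-site dynamics by an unbounded factor.

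\end{document}
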